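# Unbeatable menus of strategies in Markov decision processes on long but finite horizons

Claude

*Autonomous unpublished manuscript*

We study Markov decision processes with finitely many states and actions, in which the decision maker may randomize. One strategy overtakes another if it performs strictly better on every sufficiently long horizon. It can happen that every strategy is overtaken, so we ask for the least size of a set of strategies that no single strategy overtakes.

We prove that this size is always $1$, $2$, or the additivity of Lebesgue measure, which is uncountable. All three values occur, both for reachability and for safety objectives. The proof rests on a structure theorem: if any two strategies are overtaken by a third, then the possible improvements over a fixed benchmark are, up to geometric weights, exactly the summable sequences. The trichotomy and the structure theorem also hold for total expected payoffs.

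*JEL classification:* C61, C73.

## 1 Introduction

We consider finite Markov decision processes (MDPs) in which the decision maker wants to reach, or to avoid, a target state. He knows that the horizon is long but does not know its length. Following Ashkenazi-Golan, Flesch, Predtetchinski and Solan (2019), henceforth AFPS, we say that a strategy *overtakes* another one if its probability of success is strictly higher on all sufficiently long horizons. A strategy is *overtaking optimal* if nothing overtakes it. AFPS give an MDP with three non-target states that has no overtaking optimal strategy.

When no single recommendation is safe from being overtaken, one can offer a menu. We call a set of strategies *unbeatable* if no strategy overtakes all of its members. Equivalently, every strategy is matched or outperformed, on infinitely many horizons, by some member of the set. How large must an unbeatable menu be? We call the least size the *menu number* of the MDP.

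The menu number is $1$ exactly when an overtaking optimal strategy exists. Since overtaking is transitive, a finite menu number is at most $2$. The real question is what happens when no finite menu is unbeatable. One might expect a sequence of ever more patient strategies to suffice. We show that in this situation no sequence does.

**Our contribution.** Throughout, the MDP is finite, the initial state is fixed, and strategies may be randomized and history dependent. Our model covers reachability objectives, safety objectives and total expected payoffs.

(I) Suppose that any two strategies are matched or outperformed by a single strategy on all long horizons. We determine exactly which payoff sequences can be guaranteed on all long horizons. They are the sequences eventually bounded by
$$B_t+\alpha_t\,\lambda_{t\bmod d}^{\,t}\qquad\text{for some summable }\alpha\geq0 .$$
Here the linear recurrence sequence $B$ and the rates $\lambda_0,\dots,\lambda_{d-1}$ depend only on the MDP. This is Theorem 3. The example of AFPS has this form with $d=1$. In this sense, it displays the only mechanism by which all finite menus can fail.

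(II) The menu number is $1$, $2$ or $\operatorname{add}(\mathcal N)$, the least number of Lebesgue null sets whose union is not null. This is Theorem 6. In particular, if any two strategies can be overtaken simultaneously, then so can any countably many.

(III) All three values occur for reachability objectives and for safety objectives. The example of AFPS has menu number $\operatorname{add}(\mathcal N)$. Hence the usual axioms of set theory, if consistent, do not decide whether every $\aleph_1$ strategies in that example can be overtaken simultaneously.

(IV) For reachability and safety objectives, if all transition probabilities between non-target states are positive, then two strategies suffice. This is Theorem 7. Two can be necessary.

**Proof techniques.** For (I), we first delete superfluous actions and remove periodicity. We then let $\lambda$ be the best exponential rate at which a pure stationary strategy approaches the finite-horizon values. Minimizing discounted regret, with discount factors tending to $1/\lambda\geq1$, shows that every improvement is summable at the scale $\lambda^t$. Conversely, a Baire category argument yields, for each long horizon $t$, a strategy that gains a fixed multiple of $\lambda^t$ at $t$ and loses on no long horizon. Lotteries over these strategies realize every summable improvement.

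**Related literature.** The closest work is AFPS, which studies the existence of a single optimal strategy. Examples 2 and 3 of that paper suggested our question. For overtaking with total payoffs, see Denardo and Rothblum (1979) and Flesch et al. (2017). Flesch et al. (2026) show that optimal strategies can also fail to exist under finitely additive evaluations. We know of no earlier study of the menu number of an MDP.

For finite tournaments, the corresponding question is Schütte's problem (Erdős, 1963). A related notion in voting is the Condorcet dimension of Elkind et al. (2015).

It is classical, going back to du Bois-Reymond and Hadamard, that any countably many convergent series are eventually dominated by a single convergent series. The link with $\operatorname{add}(\mathcal N)$ is due to Bartoszyński (1984), and we use it as a black box. We also borrow two standard arguments from dynamic programming: the optimality of stationary strategies for nonnegative costs (Strauch, 1966), and the attainment of maximal growth rates by stationary strategies (cf. Rothblum and Whittle, 1982).

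**Organization of the paper.** Section 2 gives the definitions and Section 3 two examples. Section 4 proves (I), Section 5 proves (II), and Section 6 proves (IV). Section 7 adapts the examples to safety objectives. Section 8 discusses the assumptions.

## 2 The model

**MDPs.** An MDP consists of a finite set $S$ of states, an initial state $s_0$, a nonempty finite set $A(s)$ of actions for each state $s$, and a terminal payoff $f:S\to\mathbb R$. In addition, each *pair* $e=(s,a)$ with $a\in A(s)$ has a payoff $r(e)$ and a distribution $p(\cdot\mid e)$ of the next state. For a function $w$ on $S$ we write $P_ew=\sum_y p(y\mid e)w(y)$. Periods are numbered $0,1,2,\dots$

**Strategies.** A strategy assigns a mixed action to every finite history. The payoff of a strategy $\tau$ on horizon $t$, starting from state $s$, is
$$\gamma_t(s,\tau)=\mathbb E_{s\tau}\Big[\sum_{n<t}r(s_n,a_n)+f(s_t)\Big].$$
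We abbreviate $\gamma_t(\tau)=\gamma_t(s_0,\tau)$.

We use three standard facts. The set of strategies is compact and metrizable in the product topology, and each $\gamma_t$ is continuous on it. A lottery over countably many strategies is equivalent to a strategy, by Kuhn's theorem. From a given initial state, every strategy has the same payoff sequence as one that depends only on the period and the current state (Derman and Strauch, 1966).

**Reachability and safety.** Let the target state $s^*$ be absorbing, let $s_0\neq s^*$, and let $r=0$. The reachability objective is $f=\mathbf 1_{\{s^*\}}$, and the safety objective is $f=-\mathbf 1_{\{s^*\}}$.

**Menus.** A strategy $\tau$ *overtakes* $\sigma$ if $\gamma_t(\tau)>\gamma_t(\sigma)$ for all large $t$. A set of strategies is *unbeatable* if no strategy overtakes each of its members. The horizon from which a member is outperformed may depend on the member. The set of all strategies is unbeatable, so an unbeatable set of least cardinality exists. Its cardinality is the *menu number* $m$.

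**Directed MDPs.** For real sequences, write $\varphi\le^*\psi$ if $\varphi_t\le\psi_t$ for all large $t$. A sequence $\varphi$ is *attainable* if $\varphi\le^*\gamma(\tau)$ for some strategy $\tau$. The MDP is *directed* if the pointwise maximum of any two attainable sequences is attainable. Every MDP with $m>2$ is directed.

We denote by $\ell^1_+$ the set of nonnegative summable sequences. A *linear recurrence sequence* is one whose generating function is rational.

**An identity.** Let $u_n(e)$ be the probability that the pair $e$ is played at period $n$ under $\tau$, starting from $s$. For any functions $w_0=f,w_1,w_2,\dots$ on $S$, telescoping gives
$$\gamma_t(s,\tau)-w_t(s)=\sum_{n<t}\ \sum_{e=(y,a)}u_n(e)\big[r(e)+P_ew_{t-n-1}-w_{t-n}(y)\big].\tag{1}$$

## 3 Reachability objectives: Two illustrative examples

**Example 1** (Example 2 in AFPS). The non-target states are $x,y,z$, and play starts in $x$.

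- In $x$, action $a$ leads to $s^*$ with probability $1/2$ and otherwise stays in $x$. Action $b$ leads to $s^*$ with probability $3/4$ and otherwise to $y$.
- From $y$, play moves to $z$.
- From $z$, play moves to $s^*$ with probability $1/2$ and otherwise stays in $z$.

**Claim 1.** *In Example 1 we have $m>2$.*

*Proof.* A strategy amounts to a sequence $q\ge0$ with $\sum_n q_n\le1$, where $q_n$ is the probability of planning to play $b$ at period $n$. Under the plan to play $b$ at period $n$, the probability of not having reached $s^*$ by period $t$ is $2^{-t}$, except at $t=n+1$, where it is $2^{-t-1}$. If $b$ is never played, this probability is always $2^{-t}$. Hence, for $t\geq1$,
$$\gamma_t(q)=1-2^{-t}+\tfrac12q_{t-1}2^{-t}.$$
Given $q$ and $q'$, put $q''_n=q_n+q'_n+2^{-n}$ for $n\ge N$, and $q''_n=0$ for $n<N$. For large $N$ this is a strategy, and it overtakes both $q$ and $q'$. $\square$

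The choice of $b$ in Example 1 is irreversible. The next example has no irreversible choice and still has no overtaking optimal strategy.

**Example 2.** The non-target states are the points $(i,j)\in\{0,1\}^2$, and the actions are $0$ and $1$. Define an auxiliary transition law $\tilde p$ on these four states as follows. Under action $a$ in state $(i,j)$, the new coordinates $i'$ and $j'$ are independent, with
$$\Pr(i'=1)=\frac{1+a}3,\qquad \Pr(j'=1)=\frac{1+i+j}4 .$$
Let $F(i,j)=13+6i-12j$, so that $1\le F\le19$. The transition probabilities between non-target states are
$$p(y\mid s,a)=\tilde p(y\mid s,a)\,\frac{F(y)}{20F(s)}>0,$$
and the remaining probability goes to $s^*$.

**Claim 2.** *In Example 2 we have $m>1$.*

*Proof.* The factors $F(y)/F(s)$ telescope along histories. Hence
$$1-\gamma_t(\tau)=\frac{20^{-t}}{F(s_0)}\,\tilde{\mathbb E}_\tau F(s_t),$$
where $\tilde{\mathbb E}$ refers to $\tilde p$. Let $q_n$ be the probability of action $1$ at period $n$ under $\tau$ and $\tilde p$. Every sequence $q$ with values in $[0,1]$ arises from some strategy. Solving the linear recursions for the expectations of the two coordinates gives, for $t\geq2$,
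$$-\tilde{\mathbb E}_\tau F(s_t)=c_t-2q_{t-1}+\sum_{n=0}^{t-2}4^{-(t-2-n)}q_n,$$
where $c_t$ does not depend on $\tau$.

If $q_n<1$ for some $n$, then raising $q_n$ alone improves the payoff on every horizon $t\ge n+2$. If $q_n=1$ for all $n$, then the right-hand side is below $c_t-2+4/3$, so always playing action $0$ overtakes $\tau$. $\square$

Theorems 6 and 7 will show that $m=\operatorname{add}(\mathcal N)$ in Example 1 and that $m=2$ in Example 2.

## 4 Directed MDPs

The following theorem says that every directed MDP resembles Example 1.

**Theorem 3.** *An MDP is directed if and only if there are a linear recurrence sequence $B$, an integer $d\ge1$ and rates $\lambda_0,\dots,\lambda_{d-1}\in[0,1]$ with the following property. A sequence $\varphi$ is attainable exactly when, for some $\alpha\in\ell^1_+$,*
$$\varphi_t\le B_t+\alpha_t\,\lambda_{t\bmod d}^{\,t}\qquad\text{for all large }t.\tag{2}$$

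We first treat a special case. A *sub-MDP* is given by a set of pairs that contains a pair at $s_0$, and a pair at every possible successor state of its members. An MDP is *reduced* if no proper sub-MDP has the same attainable sequences. In a reduced MDP, every state can be reached from $s_0$.

Let $R_n$ be the set of states that have positive probability at period $n$ under some strategy, and let $R=\bigcup_{n\ge1}R_n$. We call the MDP *primitive* if $R_n=R$ for infinitely many $n$.

**Theorem 4.** *Consider an MDP that is directed, reduced and primitive. There are a pure stationary strategy $\sigma$ and a rate $\lambda\in[0,1]$ such that a sequence $\varphi$ is attainable exactly when, for some $\alpha\in\ell_+^1$,*
$$\varphi_t\le\gamma_t(\sigma)+\alpha_t\lambda^t\qquad\text{for all large }t.$$

We begin with a consequence of being directed and reduced.

> (U) For every strategy $\sigma$ and every pair $e$, some strategy $\tau$ with $\gamma(\sigma)\le^*\gamma(\tau)$ plays $e$ with positive probability.

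Indeed, the pairs played with positive probability by such strategies $\tau$ form a sub-MDP. By directedness, these strategies attain every attainable sequence. So this sub-MDP is the whole MDP.

Let $v_t(s)=\max_\tau\gamma_t(s,\tau)$ be the value on horizon $t$. For $e=(s,a)$ and $t\ge1$, put
$$\Delta_e(t)=v_t(s)-r(e)-P_ev_{t-1}\ge0 .$$
For a pure stationary strategy $\sigma$, define its *regret* $D$ and the *gains* $g$ from one-period deviations by
$$D_t(s)=v_t(s)-\gamma_t(s,\sigma),\qquad g_e(t)=r(e)+P_e\gamma_{t-1}(\cdot,\sigma)-\gamma_t(s,\sigma).$$
Each $g_e$ is a linear recurrence sequence. The definitions and backward induction give
$$g_e(t)=D_t(s)-\Delta_e(t)-P_eD_{t-1},\qquad D_t(s)=\max_{a\in A(s)}\big[g_{(s,a)}(t)+P_{(s,a)}D_{t-1}\big].\tag{3}$$
By (1), every strategy $\tau$ satisfies
$$v_t(s)-\gamma_t(s,\tau)=\sum_{n<t}\sum_eu_n(e)\Delta_e(t-n),\tag{4}$$
$$\gamma_t(s,\tau)-\gamma_t(s,\sigma)=\sum_{n<t}\sum_eu_n(e)g_e(t-n).\tag{5}$$

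The *rate* of $\sigma$ is $\limsup_t\max_sD_t(s)^{1/t}$. It is at most $1$, because $D_t=O(t)$. Let $\lambda$ be the smallest rate of a pure stationary strategy.

We prove Theorem 4 in six steps. Steps 2–6 assume that $\lambda>0$.

- **Step 1:** If $\lambda=0$, then a pure stationary strategy is optimal on all long horizons.
- **Step 2:** Some pure stationary strategy $\sigma$ of rate $\lambda$ minimizes discounted regret along a sequence of discount factors increasing to $1/\lambda$.
- **Step 3:** Every strategy $\tau$ satisfies $\sum_t\lambda^{-t}(\gamma_t(\tau)-\gamma_t(\sigma))^+<\infty$.
- **Step 4:** There is $\theta\in(0,\lambda)$ such that $g_e(t)=O(\theta^t)$ for every pair $e$.
- **Step 5:** There is $c>0$ such that $\max_{y\in R}D_t(y)\ge c\lambda^t$ for all large $t$.
- **Step 6:** For every $\alpha\in\ell_+^1$, the sequence $\gamma_t(\sigma)+\alpha_t\lambda^t$ is attainable.

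Step 1 proves the theorem when $\lambda=0$. Steps 3 and 6 prove it when $\lambda>0$.

**Proof of Step 1:** Let $\sigma$ have rate $0$, so that $D_t$ decays faster than every geometric sequence. Fix a pair $e$, and take $\tau$ as in (U), with $u_n(e)>0$. By (4), for large $t$,
$$0\le u_n(e)\Delta_e(t-n)\le v_t(s_0)-\gamma_t(\tau)\le D_t(s_0).$$
Hence $\Delta_e$ decays faster than every geometric sequence, and by (3) so does $g_e$. The generating function of $g_e$ is rational and entire, so it is a polynomial.

Thus there is $t_0$ such that $D_t(s)=\max_aP_{(s,a)}D_{t-1}$ for all $s$ and all $t>t_0$. Let $\delta$ be the least positive transition probability, and let $c>0$ be a lower bound for the nonzero entries of $D_{t_0}$. By induction, every nonzero entry of $D_t$ with $t\geq t_0$ is at least $c\delta^{t-t_0}$. Since the rate is $0$, we get $D_t=0$ for all large $t$.

**Proof of Step 2:** For $0<\beta<1/\lambda$, define
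$$L_\beta(s,\tau)=\sum_t\beta^t\big(v_t(s)-\gamma_t(s,\tau)\big)\in[0,\infty].$$
By (4), with the convention $0\cdot\infty=0$,
$$L_\beta(s,\tau)=\sum_n\beta^n\sum_eu_n(e)K_e,\qquad\text{where }K_e=\sum_{t\ge1}\beta^t\Delta_e(t)\in[0,\infty].$$
Let $L^*(s)=\inf_\tau L_\beta(s,\tau)$. This is finite, because some strategy has rate $\lambda$. Conditioning on the first period gives
$$L^*(s)\ge\min_{a\in A(s)}\big[K_{(s,a)}+\beta P_{(s,a)}L^*\big].$$
Let $\pi$ choose a minimizing action in each state. Iterating the inequality along $\pi$ and dropping the nonnegative remainder gives $L^*\ge L_\beta(\cdot,\pi)$. So $\pi$ minimizes $L_\beta$ at every state. This argument does not require $\beta<1$.

There are finitely many pure stationary strategies. Hence one of them, $\sigma$, minimizes $L_{\beta_k}$ at every state along some sequence $\beta_k\uparrow1/\lambda$. All the numbers $L_{\beta_k}(s,\sigma)$ are finite, so the rate of $\sigma$ is at most $\lambda$, and therefore equals $\lambda$. From now on, $D$ and $g$ refer to this $\sigma$.

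**Proof of Step 3:** Write $h_t(\tau)=\gamma_t(\tau)-\gamma_t(\sigma)$. By Step 2,
$$\sum_t\beta_k^th_t(\tau)=L_{\beta_k}(s_0,\sigma)-L_{\beta_k}(s_0,\tau)\in[-\infty,0].\tag{6}$$
Suppose first that $h_t(\tau)\ge0$ for all $t\ge T$. Then
$$\sum_{t\ge T}\beta_k^th_t(\tau)\le\sum_{t<T}\lambda^{-t}|h_t(\tau)|,$$
and monotone convergence gives the assertion. For an arbitrary $\tau$, directedness provides a strategy $\rho$ with $h(\tau)^+\le^*h(\rho)$, and we apply the first case to $\rho$.

**Proof of Step 4:** Fix a pair $e$, and take $\tau$ as in (U), with $u_n(e)>0$. Since $h(\tau)$ is eventually nonnegative, the sums in (6) are bounded below uniformly in $k$. Consider two modifications of $\tau$, both of which follow $\tau$ before period $n$.

- The strategy $\tau'$ follows $\sigma$ from period $n$ on.
- The strategy $\tau''$ draws an action at period $n$ as $\tau$ does. If the resulting pair is $e$, it plays that action and follows $\sigma$ afterwards. Otherwise it discards the draw and follows $\sigma$ from period $n$ on.

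Replacing a continuation by $\sigma$ cannot increase $L_{\beta_k}$. So the sums in (6) for $\tau'$ and for $\tau''$ are also bounded below uniformly in $k$. By Step 3, the contributions of their positive terms are bounded uniformly in $k$. The same therefore holds for their negative terms. By monotone convergence,
$$\sum_t\lambda^{-t}|h_t(\tau')|<\infty\qquad\text{and}\qquad\sum_t\lambda^{-t}|h_t(\tau'')|<\infty .$$
For $t>n$ we have $h_t(\tau'')-h_t(\tau')=u_n(e)g_e(t-n)$. Hence $\sum_t\lambda^{-t}|g_e(t)|<\infty$.

The generating function of $g_e$ is thus bounded on the open disc of radius $1/\lambda$. Being rational, it has no pole on the closed disc. Its radius of convergence therefore exceeds $1/\lambda$, as required.

**Proof of Step 5:** Let $X$ be the nonempty set of states $s$ with $\limsup_tD_t(s)^{1/t}=\lambda$. After increasing $\theta<\lambda$ if necessary, we have $D_t(s)=O(\theta^t)$ for $s\notin X$.

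Let $z_t$ be the restriction of $D_t$ to $X$. For a pure stationary strategy $\pi$, let $Q_\pi$ be the $X\times X$ block of its transition matrix. By (3) and Step 4, there is a constant $C$ such that, in every coordinate,
$$\big|z_t-\max_\pi Q_\pi z_{t-1}\big|\le C\theta^t.\tag{7}$$
The maximum is taken coordinatewise. A single $\pi$ attains it in all coordinates, since actions are chosen state by state.

We first show that some $Q_\pi$ has spectral radius at least $\lambda$. Let $J$ be the all-ones matrix and let $\varepsilon>0$. Apply Brouwer's theorem on the unit simplex to the normalization of the map $w\mapsto\max_\pi(Q_\pi+\varepsilon J)w$. We obtain a strictly positive vector $w$, a number $\kappa_\varepsilon>0$ and a strategy $\pi_\varepsilon$ with
$$\kappa_\varepsilon w=(Q_{\pi_\varepsilon}+\varepsilon J)w\ge Q_\pi w\qquad\text{for all }\pi .$$
As $w$ is positive, $\kappa_\varepsilon$ is the spectral radius of $Q_{\pi_\varepsilon}+\varepsilon J$. By (7), the numbers $M_t=\max_{s\in X}z_t(s)/w(s)$ satisfy $M_t\le\kappa_\varepsilon M_{t-1}+O(\theta^t)$. Hence $\lambda\le\max\{\kappa_\varepsilon,\theta\}$, and so $\kappa_\varepsilon\ge\lambda$. Now let $\varepsilon\to0$ along a sequence on which $\pi_\varepsilon$ equals a fixed $\pi$. By continuity, $Q_\pi$ has spectral radius $\kappa\ge\lambda$.

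By the Perron–Frobenius theorem, there is a probability vector $\nu$ on $X$ with $\nu Q_\pi=\kappa\nu$. Every state in its support has a predecessor, and so belongs to $R$. By (7), $\nu z_t\ge\kappa\,\nu z_{t-1}-C\theta^t$. Equivalently, the numbers
$$\zeta_t=\nu z_t-\frac{C\theta^{t+1}}{\kappa-\theta}$$
satisfy $\zeta_t\ge\kappa\zeta_{t-1}$. Since $\limsup_t(\nu z_t)^{1/t}=\lambda>\theta$, some $\zeta_{t_0}$ is positive. For all $t\ge t_0$ we conclude that
$$\max_{y\in R}D_t(y)\ge\nu z_t\ge\zeta_{t_0}\lambda^{t-t_0}.$$

**Proof of Step 6:** Let $\Sigma_T$ be the set of strategies $\tau$ for which some strategy $\rho$ satisfies
$$\gamma_t(\rho)\ge\max\{\gamma_t(\tau),\gamma_t(\sigma)\}\qquad\text{for all }t\ge T.$$
By compactness and continuity, each $\Sigma_T$ is closed. By directedness, these sets cover the strategy space. By Baire's theorem, some $\Sigma_T$ has nonempty interior.

Completely mixed strategies are dense, so this interior contains a completely mixed strategy $\tau^0$. For all large $n$, every strategy that agrees with $\tau^0$ before period $n$ lies in $\Sigma_T$. By primitivity, we can fix such an $n$ with $R_n=R$. Then the distribution $\mu$ of $s_n$ under $\tau^0$ is positive on all of $R$.

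For $t>n$, let $\tau^t$ follow $\tau^0$ before period $n$ and then play optimally for horizon $t$. Compare $\tau^t$ with the strategy that instead switches to $\sigma$ at period $n$, and apply (5) to the latter. This gives
$$h_t(\tau^t)=\sum_{k<n}\sum_eu_k(e)g_e(t-k)+\sum_{y\in R}\mu(y)D_{t-n}(y).$$
By Steps 4 and 5, there are $\eta>0$ and $T_1>\max\{T,n\}$ such that $h_t(\tau^t)\ge\eta\lambda^t$ for all $t\ge T_1$. Since $\tau^t\in\Sigma_T$, for each $t\ge T_1$ there is a strategy $\rho^t$ with
$$h_t(\rho^t)\ge\eta\lambda^t\qquad\text{and}\qquad h_k(\rho^t)\ge0\ \text{ for all }k\ge T.$$
Note that $T$ does not depend on $t$.

Given $\alpha\in\ell_+^1$, choose $T_2\ge T_1$ with $\sum_{t\ge T_2}\alpha_t\le\eta$. Let $\rho$ be the lottery that selects $\rho^t$ with probability $\alpha_t/\eta$ for each $t\ge T_2$, and selects $\sigma$ with the remaining probability. Then $h_t(\rho)\ge\alpha_t\lambda^t$ for all $t\ge T_2$. This completes the proof of Theorem 4. $\square$

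*Proof of Theorem 3.* The sequences that satisfy (2) for some $\alpha\in\ell^1_+$ are closed under pairwise maxima. This proves the "if" part.

For the converse we use induction on $|R|$. Passing to a smallest sub-MDP with the same attainable sequences preserves directedness and does not increase $|R|$. So we may assume that the MDP is reduced. If it is primitive, which is always the case when $|R|=1$, then Theorem 4 applies, and $B=\gamma(\sigma)$ is a linear recurrence sequence.

Suppose that it is not primitive. The set $R_{n+1}$ is determined by $R_n$, so these sets are eventually periodic. Hence there are $n_0,d\ge1$ such that
$$R_{n+d}=R_n\subsetneq R\qquad\text{for all }n\ge n_0 .$$
For each $i\in\{n_0,\dots,n_0+d-1\}$, define an MDP $\mathcal M_i$ as follows.

- Its states are the elements of $R_i$, with terminal payoff $f$, and a new initial state, with terminal payoff $0$.
- An action in the new initial state is a pure plan for the first $i$ periods of the original MDP. An action in $y\in R_i$ is a pure plan for $d$ periods starting from $y$.
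- The payoff of a plan is the expected sum of its payoffs. Its transition law is the distribution of its final state.

The payoff sequences of $\mathcal M_i$ on horizons $1,2,3,\dots$ are exactly the payoff sequences of the original MDP on horizons $i,i+d,i+2d,\dots$ Indeed, a strategy of $\mathcal M_i$ can be carried out in the original MDP, by Kuhn's theorem. Conversely, a strategy that depends only on the period and the state acts, in each block of periods, as a lottery over pure plans.

Thus $\mathcal M_i$ is directed. Only $|R_i|<|R|$ of its states can occur after period $0$, so the induction hypothesis applies to it.

By directedness of the original MDP, a sequence $\varphi$ is attainable if and only if, for each $i$, its restriction to the horizons $i,i+d,\dots$ is attainable in $\mathcal M_i$. We now combine the $d$ descriptions. Interleave the benchmark sequences, which again gives a linear recurrence sequence. Replace each rate by its $d$-th root, pass to a common period, and absorb constant factors into $\alpha$. This yields (2). $\square$

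**Remark 5.** Every list of rates $\lambda_0,\dots,\lambda_{d-1}\in(0,1)$ occurs with a reachability objective. For each $j$, take a copy of Example 1 in which the probabilities $1/2$ and $1/4$ of missing the target are replaced by $\lambda_j$ and $\lambda_j^2$. Replace $x$ by a cycle of $d$ states, so that $b$ is available only at periods congruent to $j-1$ modulo $d$. Let an initial chance move select one of the copies. Then copy $j$ contributes exactly the summable improvements at scale $\lambda_j^t$ on the horizons $t\equiv j$.

## 5 The size of an unbeatable menu

Let $\operatorname{add}(\mathcal N)$ be the least cardinality of a family of Lebesgue null subsets of $\mathbb R$ whose union is not null. Let $\operatorname{cof}(\mathcal N)$ be the least cardinality of a family of null sets such that every null set is contained in one of its members.

**Theorem 6.** *The menu number of every MDP is $1$, $2$ or $\operatorname{add}(\mathcal N)$. In the last case, $\operatorname{cof}(\mathcal N)$ is the least cardinality of a set of strategies such that every strategy is overtaken by one of its members.*

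We use the following two facts (Bartoszyński, 1984; Bartoszyński and Judah, 1995, Section 2.3).

- The least cardinality of a subset of $\ell^1_+$ with no $\le^*$-upper bound in $\ell^1_+$ is $\operatorname{add}(\mathcal N)$.
- The least cardinality of a subset of $\ell^1_+$ that contains a $\le^*$-upper bound for each element of $\ell^1_+$ is $\operatorname{cof}(\mathcal N)$. We call such a subset *cofinal*.

*Proof of Theorem 6.* Suppose that $m>2$. Then the MDP is directed, and Theorem 3 applies. All the rates are positive. Indeed, if $\lambda_j=0$, then a strategy that attains $B$ is outperformed by any given strategy on only finitely many horizons $t\equiv j$, which gives $m=1$.

Write $\omega_t=\lambda_{t\bmod d}^{\,t}>0$. By Theorem 3, each strategy $\tau$ defines an element $\alpha(\tau)\in\ell^1_+$ by
$$\alpha_t(\tau)=(\gamma_t(\tau)-B_t)^+/\omega_t .$$
Also by Theorem 3, for each $\alpha\in\ell_+^1$ we can choose a strategy $\tau_\alpha$ with
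$$\gamma_t(\tau_\alpha)\ge B_t+(\alpha_t+2^{-t})\,\omega_t\qquad\text{for all large }t.$$
These maps have two properties.

(i) If $\alpha(\tau)\le^*\alpha$, then $\tau_\alpha$ overtakes $\tau$.

(ii) If $\rho$ overtakes $\tau_\alpha$, then $\alpha\le^*\alpha(\rho)$.

By (i), the map $\tau\mapsto\alpha(\tau)$ sends unbeatable sets to unbounded sets. By (ii), the map $\alpha\mapsto\tau_\alpha$ sends unbounded sets to unbeatable sets. Hence $m=\operatorname{add}(\mathcal N)$.

Similarly, by (i), every strategy is overtaken by a member of the image of a cofinal set. By (ii), any set of strategies with this property is mapped to a cofinal set. This proves the second assertion. $\square$

An MDP with one action in each state has $m=1$. By Claim 1, Example 1 has $m=\operatorname{add}(\mathcal N)$.

We always have $\aleph_1\le\operatorname{add}(\mathcal N)\le2^{\aleph_0}$, and Martin's axiom implies $\operatorname{add}(\mathcal N)=2^{\aleph_0}$ (Martin and Solovay, 1970). So Example 1 has an unbeatable menu of size $\aleph_1$ under the continuum hypothesis. It has none under Martin's axiom together with $2^{\aleph_0}>\aleph_1$. Each of these two hypotheses is consistent with ZFC, provided that ZFC is consistent.

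## 6 Reachability and safety objectives: Positive MDPs

We call an MDP with a reachability or safety objective *positive* if $p(y\mid s,a)>0$ for all non-target states $s,y$ and all $a\in A(s)$. The generic MDPs of AFPS are positive. We make no genericity assumption.

**Theorem 7.** *Every positive MDP with a reachability or safety objective has an unbeatable menu of at most two strategies.*

The idea is that, in a positive MDP, an opportunity for a gain keeps returning. The gains then cannot be summable.

*Proof.* Suppose that $m>2$. Pass to a reduced sub-MDP with the same attainable sequences. It is directed and positive, and hence primitive. We use the notation of the proof of Theorem 4. By Step 1 we have $\lambda>0$, since otherwise $m=1$.

Let $\delta>0$ be the least transition probability between non-target states. Let $N_t(y,\tau)$ be the probability that $s_t\ne s^*$ under $\tau$, starting from $y$. For stationary $\tau$, positivity gives $N_t(s_0,\tau)\ge\delta\max_yN_{t-1}(y,\tau)$. We claim that, for some $c>0$,
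$$N_t(s_0,\sigma)\ge c\lambda^t\qquad\text{for all }t.\tag{8}$$
The left-hand side is always positive, so it suffices to consider large $t$.

For reachability, $N_t(y,\sigma)\ge D_t(y)$, and (8) follows from Step 5. For safety, take $\pi$ and $\nu$ from the proof of Step 5. Since $s^*\notin X$, we have $\sum_y\nu(y)N_t(y,\pi)\ge\kappa^t\ge\lambda^t$. So $N_t(s_0,\pi)\geq\delta\lambda^{t-1}$. By Step 3, $N_t(s_0,\sigma)\ge N_t(s_0,\pi)-o(\lambda^t)$, and (8) follows again.

The regret $D$ is not identically zero. So, by (5), there are a pair $e=(s,a)$ and an integer $j\ge1$ with $g_e(j)>0$. Necessarily $s\ne s^*$ and $a\ne\sigma(s)$. By Step 4, the number $G=\sum_{t\ge1}\lambda^{-t}|g_e(t)|$ is finite, and we can choose an integer $K>j$ with
$$\sum_{l\ge1}\lambda^{-lK}|g_e(j+lK)|\le\tfrac12g_e(j).$$
Choose $\varepsilon>0$ with $\delta(c-\varepsilon G)\ge\varepsilon$. Let $\tau$ follow $\sigma$, except that at periods $n=K,2K,\dots$ it plays $a$ in state $s$ with the probability that makes $u_n(e)=\varepsilon\lambda^n$.

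We check by induction that this is possible. If $\tau$ has been defined before period $n$, then (5) and (8) give $N_{n-1}(s_0,\tau)\ge(c-\varepsilon G)\lambda^{n-1}$. So at period $n$ the state $s$ has probability at least $\delta(c-\varepsilon G)\lambda^{n-1}\ge\varepsilon\lambda^n$.

By (5) and the choice of $K$,
$$h_{kK+j}(\tau)\ge\tfrac12\,\varepsilon\,g_e(j)\,\lambda^{kK}\qquad\text{for all }k\ge1 .$$
This contradicts Step 3. $\square$

By Claim 2 and Theorem 7, Example 2 has $m=2$. Thus all three values in Theorem 6 occur for reachability objectives.

## 7 Safety objectives

Theorems 3, 6 and 7 already cover safety objectives, so only the examples need to be adapted.

**The counterpart of Example 1.** As in AFPS, let action $b$ lead to $y$ with certainty. Let $y$ lead to $s^*$ with probability $3/4$ and otherwise to $z$. Then $\gamma_t(q)=-1+2^{-t}+q_{t-1}2^{-t}$. The proof of Claim 1 applies, and so $m=\operatorname{add}(\mathcal N)$.

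**The counterpart of Example 2.** Replace $F$ by $20-F$, which also takes values in $[1,19]$. The decision maker now maximizes $\tilde{\mathbb E}_\tau[20-F(s_t)]$. The proof of Claim 2 applies, and so $m=2$.

## 8 Concluding remarks

Theorem 6 needs randomization. In Example 3 of AFPS, the pure strategies form an infinite sequence in which each is overtaken by the next. If menus and their challengers must be pure, the least size of an unbeatable menu in that example is $\aleph_0$.

The theorem also needs the transition probabilities to be constant in time. Suppose that the decision maker can stop once, and that stopping at period $n$ leads to the target with probability $n/(n+1)$ and otherwise to another absorbing state. Every strategy reaches the target with probability less than $1$, so every finite menu is overtaken by stopping late enough. The countable menu of all deterministic stopping periods is unbeatable.

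AFPS also consider *weak overtaking*, which requires a weak inequality on all long horizons and a strict one on infinitely many. The trichotomy holds for this relation too. If no pair of strategies is unbeatable in the weak sense, then the MDP is directed and at least one rate in Theorem 3 is positive. The proof of Theorem 6 then applies on the horizons with a positive rate.

Our results do not give an algorithm for computing the menu number. It would be interesting to find natural classes of MDPs, beyond the positive ones, in which the existence of a finite unbeatable menu can be decided.
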